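# Learning Hidden Markov Random Fields with Unknown Channels on General Graphs: Smoothed Tractability and Worst-Case Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

The variables of a Markov random field are often recorded through noisy channels that are unknown and differ between sites. Existing efficient algorithms need known channels, a tree, or strong restrictions such as large girth with correlation decay. We study general bounded-degree graphs, with interactions of any order and no mixing assumption. Here the channels cannot all be identified. We prove that, for generic potentials, the sites whose channels remain unidentified form clusters of size $O(d^2)$, where $d$ is the maximum degree. This gives a polynomial-time algorithm that, for smoothed potentials and arbitrary well-conditioned channels, returns a bounded-degree hidden Markov random field that is close in total variation. The result covers every bounded-degree graph when there are at least three hidden states. For two states, it covers every such graph with no degree-two vertex in a triangle. Finally, we show that smoothing is necessary: unless $\mathsf{NP}=\mathsf{RP}$, the worst-case problem has no polynomial-time algorithm, even for binary variables and with any constant degree allowed in the output.

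## 1 Introduction

Markov random fields describe high-dimensional distributions through local interactions and are widely used in imaging, genetics and neuroscience. Learning them from clean samples is well understood. Bounded-degree models can be learned in polynomial time on any graph and at any fixed temperature (Abbeel et al., 2006; Bresler et al., 2008; Bresler, 2015; Klivans and Meka, 2017).

Recorded data, however, are rarely clean. Each sensor in a network has its own error rate, and a genotyping assay may drop one allele more often than another. The observations then form a hidden Markov random field (HMRF) with an unknown channel at every site. The noise can destroy all conditional independences among the recorded variables, and these are what the standard algorithms test.

Two kinds of remedy are known. When the channels are given, their effect can be inverted on any graph (Hamilton et al., 2017; Goel et al., 2019). Goel et al. also estimate a common erasure rate, and remark that they do not know how to do so for flips. When the channels are unknown, trees can be recovered up to exchanging leaves with their parents (Katiyar et al., 2020; Casanellas et al., 2021; Katiyar et al., 2022). Unknown channels on general graphs have remained open. One obstacle is that even generic models can be unidentifiable (Bresler et al., 2008). Several explanations may fit each neighborhood, and the learner must combine them consistently.

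In this paper, we show that this consistency problem is NP-hard in the worst case and polynomial-time solvable after an inverse-polynomial perturbation of the potentials.

Our approach uses the observations on the two sides of a site as shadow variables for its hidden state. A bridge equation between the two sides certifies an unbiased decoder for that state. Two facts make the equation useful on general graphs. For generic potentials it has no false solutions, however the two sides are chosen. Moreover, by Hall's theorem, every site is enclosed by nearby sites at which it has a solution.

These facts lead to an estimator that decodes the certified sites and leaves the others as recorded. The resulting variables form a Markov random field of bounded degree, so no global search is needed. We give finite-sample guarantees for this estimator, and then prove hardness for the same hypothesis class without smoothing.

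## 2 Preliminaries

An HMRF has sites $V=[n]$, a family $\mathcal E$ of distinct nonempty subsets covering $V$, called factors, and a table $\psi_e$ for each factor. The hidden vector $X\in[q]^V$, $q\ge2$, has law
$$P(x)\propto\prod_{e\in\mathcal E}\psi_e(x_e).$$
Two sites are adjacent in the graph $G$ if they share a factor. Given $X$, the observations $Y_v\in[m]$ are independent, with $P(Y_v=y\mid X_v=a)=K_v(y,a)$. The learner receives independent copies of $Y$. It does not know $\mathcal E$, the tables or the channels.

**Assumption 2.1 (Regularity).** The graph $G$ has maximum degree at most $d$. All table entries lie in $[1/\Lambda,\Lambda]$. Every $K_v$ has full column rank and smallest singular value at least $1/\Lambda$.

This allows asymmetric flips and value-dependent erasures. The known parameters $d,q,m,\Lambda\ge2$ are fixed, and $c,C$ denote positive constants depending only on them. Each state of $X_v$ has probability at least $\kappa=q^{-1}\Lambda^{-2^{d+1}}$ given all other hidden variables.

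**Assumption 2.2 (Binary case).** If $q=2$, no vertex of degree two lies in a triangle.

There is no restriction when $q\ge3$. For $q=2$, all triangle-free graphs and all graphs of minimum degree at least three qualify.

**Assumption 2.3 (Smoothing).** The table entries are independent random variables in $[1/\Lambda,\Lambda]$ with densities at most $1/\sigma$, where $0<\sigma\le1$.

For example, an adversary chooses the tables and each entry is then perturbed uniformly within an interval of length $\sigma$. The channels are not perturbed, and they may be chosen after the tables are drawn.

A *hypothesis of degree $D$* is an HMRF with nonnegative tables, maximum degree at most $D$, and channels of full column rank. Its hidden alphabet may vary between sites. The goal is a hypothesis whose observed law is within total variation distance $\varepsilon$ of the law of $Y$.

We write $\partial U$ for the sites outside $U$ that have a neighbor in $U$, $K_U=\bigotimes_{v\in U}K_v$, and $\|\cdot\|$ for the largest absolute entry. Throughout,
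$$s=1+d(d+1)/2,\qquad k=ds.$$

## 3 Identification

We first describe what cannot be identified.

**Example 3.1 (Three obstructions).**

1. Suppose $v$ lies in only one factor and $K_v=K'K''$, with both matrices stochastic and $K''$ square. Absorbing $K''$ into that factor changes the channel but preserves the law of $Y$.
2. Let $l$ be a leaf with neighbor $u$, and let $\phi(a,b)=P(X_l=a\mid X_u=b)$. Then $Y_l$ is a view of $X_u$ through $K_l\phi$, just as $Y_u$ is a view through $K_u$.
3. For $\pm1$ variables, the star–triangle identity gives $\sum_x e^{\theta x(x_a+x_b+y)}\propto e^{J(x_ax_b+x_ay+x_by)}$, where $e^{4J}=\cosh3\theta/\cosh\theta$. A noisy site on a path therefore imitates a clean degree-two site in a triangle. Assumption 2.2 excludes this ambiguity.

To account for leaves, put $\pi(l)=u$ and $K_l^*=K_l\phi$ in the second situation. For all other sites put $\pi(l)=l$ and $K_l^*=K_l$.

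Fix a site $l$ and a set $A\not\ni l$ with $|A|<s$. Let $T=A\cup\{l\}$ and $B=\partial T$, so that $|B|\le k$. For $W$ disjoint from $T$ and $L\in\mathbb R^{q\times m}$, define the observable matrices
$$P_y[W](y_A,y_W)=P(Y_A=y_A,Y_l=y,Y_W=y_W),\qquad Q_z[W]=\sum_yL(z,y)P_y[W].$$

**Definition 3.2 (Certificate).** A certificate at $l$ consists of sets $A,W$ as above with $|W|\le k$, a decoder $L$ whose columns sum to one, a column-stochastic matrix $H$ with $LH=I$, and a bridge matrix $\Gamma$. It must satisfy
$$\mathbb E\,L(z,Y_l)>0,\tag{1}$$
$$Q_z[W]\,\Gamma\,Q_{z'}[W']=\mathbf 1\{z=z'\}\,Q_z[W'],\tag{2}$$
$$P_y[W']=\sum_zH(y,z)\,Q_z[W']\tag{3}$$
for all $z,z',y$ and all $W'\subseteq V\setminus T$ with $|W'|\le k$.

Summing (2) over $z'$ and over rows gives a bridge function $b_z$ with $\mathbb E[b_z(Y_A)-L(z,Y_l)\mid Y_{W'}]=0$. Checking a certificate requires no knowledge of the graph.

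**Definition 3.3 (Pivotal site).** The pair $(l,A)$ is pivotal if some maximum matching between $A$ and $B$ leaves unmatched both a neighbor of $l$ in $A$ and a neighbor of $l$ in $B$. A site is pivotal if it belongs to a pivotal pair.

**Theorem 3.4 (Identification outside bounded clusters).** Suppose Assumptions 2.1 and 2.2 hold. For each pair $(l,A)$ there is a nonzero polynomial $F_{l,A}$ in the entries of the tables meeting $T$. Up to renaming variables, these polynomials come from a finite list depending only on $d,q$. If none of them vanishes, then:

1. Every certificate at $l$ satisfies $LK_l^*=\Pi$ and $H\Pi=K_l^*$ for a permutation matrix $\Pi$. If $l$ has a certificate, then $\pi(l)$ is not a leaf.
2. Every pivotal site has a certificate.
3. If $\mathcal J$ contains all pivotal sites, every component $U$ of $G-\mathcal J$ satisfies $|U\cup\partial U|\le s$.

The proof is in Appendix B. The theorem suggests three steps.

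**Step 1 (Certify).** Search for a certificate at each site separately.

**Step 2 (Remove duplicates).** Keep one certified site for each decoded variable $X_{\pi(l)}$.

**Step 3 (Fit).** Learn the joint law of the decoded variables and the remaining observations. By part 3, it is a Markov random field of bounded degree.

## 4 Estimation

A model has *margin* $\tau\in(0,1/2]$ if $|F_{l,A}|\ge\tau$ for every pair. Given $\tau$ and $\varepsilon$, set
$$\rho=\frac{\varepsilon}{4n},\qquad \zeta=\frac{c_1\varepsilon\tau}{n},\qquad \eta=c_2\zeta\rho^{2k+1},$$
where $c_1,c_2$ are sufficiently small constants. Let $\beta\ge1$ be the constant of Lemma C.1.

An *empirical certificate* is defined as in Definition 3.2, with empirical probabilities and three changes. The left side of (1) must be at least $\kappa/2$. Equations (2) and (3) need only hold within $\eta^\beta/3$ entrywise. Finally, we require $\|L\|\le q\Lambda$ and $\|\Gamma\|\le1/\eta$.

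For fixed $(l,A,W)$, this is a system of polynomially many inequalities of degree at most three in a constant number of variables. Lemma F.3 solves it in polynomial time.

**Algorithm 1 (Certify, decode and fit).**

1. Accept every site $l$ that has an empirical certificate. Store rational matrices $\hat L_l,\hat H_l$ within $\eta$ of one such certificate, keeping $\hat H_l$ stochastic.
2. Call distinct accepted sites $l,l'$ duplicates if $\hat{\mathbb E}[\hat L_l(z,Y_l)\hat L_{l'}(z',Y_{l'})]<\kappa^2/2$ for some $z,z'$. Let $\mathcal I$ contain one site from each class of duplicates.
3. Put $\ell_v=\hat L_v$ for $v\in\mathcal I$, and $\ell_v(\xi,y)=(1-\rho)\mathbf 1\{\xi=y\}+\rho/m$ otherwise. Define
$$\hat p(\xi_S)=\hat{\mathbb E}\prod_{v\in S}\ell_v(\xi_v,Y_v),\qquad g_{v,S}(\xi)=\log\frac{\hat p(\xi_{S\cup\{v\}})}{\hat p(\xi_S)}.$$
4. For each $v$, find $S\not\ni v$ with $|S|\le k$ such that $\|g_{v,S}-g_{v,S\cup W}\|\le2\zeta$ for all $W\not\ni v$ with $|W|\le k$. Fix to state 1 every coordinate in $S$ whose change never alters $g_{v,S}$ by more than $6\zeta$. Call the resulting function $g_v$.
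5. Output the HMRF with channels $\hat H_v$ on $\mathcal I$, identity channels elsewhere, and tables
$$\hat\psi_v(\xi)=\exp\{g_v(\xi_1,\dots,\xi_v,1,\dots,1)-g_v(\xi_1,\dots,\xi_{v-1},1,\dots,1)\}.$$

## 5 Theoretical results

We bound the error of the channels, then the error of the distribution, and then turn to the worst case. Throughout, $\varepsilon,\delta\in(0,1/2]$.

### 5.1 Channel estimation error bound

**Theorem 5.1.** Suppose Assumptions 2.1 and 2.2 hold, the margin is $\tau$, and $0<\eta\le c\tau$. With $\eta^{-C}\log(n/\delta)$ samples, the following holds with probability at least $1-\delta$. Every pivotal site is accepted. For every accepted $l$, the site $\pi(l)$ is not a leaf, and some permutation matrix $\Pi_l$ satisfies
$$\|\hat L_lK_l^*-\Pi_l\|\le2\eta,\qquad\|\hat H_l\Pi_l-K_l^*\|\le2\eta.$$

### 5.2 Distribution estimation error bound

**Theorem 5.2 (Smoothed learning).** Suppose Assumptions 2.1–2.3 hold, and run Algorithm 1 with $\tau=(\sigma\delta/n)^{C}$. It uses $(n/(\sigma\varepsilon\delta))^{C'}$ samples and time, where $C'$ depends only on $d,q,m,\Lambda$. With probability at least $1-\delta$ over the tables and the samples, it returns a hypothesis of degree at most $k^2=O(d^6)$ with total variation error at most $\varepsilon$.

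On well-connected graphs, no unidentified cluster remains.

**Corollary 5.3 (Full recovery).** Suppose also that $G$ is $d$-regular and $d$-connected, with $n>2d$. On the same event, the algorithm recovers $G$ exactly. It also recovers every channel and every conditional law $P(x_v\mid x_{-v})$ within $\varepsilon$, up to relabeling the states at each site.

The corollary covers hypercubes of dimension at least three, large square and triangular tori and, with high probability, random regular graphs of degree at least three. In contrast to Anandkumar and Valluvan (2013), we need neither large girth nor correlation decay, although we use an observation at every site. In contrast to Goel et al. (2019), we need no noise rates, although our polynomial bounds are much larger.

### 5.3 Worst-case hardness

**Theorem 5.4 (Smoothing is necessary).** There are absolute constants $d,\Lambda$ such that, for every constant $D$, some constant $\varepsilon>0$ has the following property. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm learns every HMRF with $q=m=2$ satisfying Assumptions 2.1 and 2.2, to error $\varepsilon$ and with probability $2/3$, by a hypothesis of degree $D$.

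With known channels, lines 3–5 of Algorithm 1 with $\mathcal I=V$ solve the worst-case problem in polynomial time. The hardness is therefore caused by not knowing the channels.

## 6 Conclusion and Discussion

Learning bounded-degree HMRFs with unknown channels by bounded-degree hypotheses is NP-hard in the worst case and polynomial-time in the smoothed case. The algorithm rests on a local certificate that, for generic potentials, accepts only correct decoders and accepts enough of them to cut the graph into bounded clusters.

The results have limits. The exponent in Theorem 5.2 depends on $d,q,m,\Lambda$, and we do not make it explicit. As with clean samples, the output is a description of a model and need not admit an efficient sampler. Theorem 5.4 concerns the stated hypothesis class and does not exclude other representations. It remains open to obtain an absolute exponent and to remove Assumption 2.2 from Theorem 5.2.

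## References

- Abbeel, Koller and Ng (2006). Learning factor graphs in polynomial time and sample complexity. *JMLR*.
- Allman, Matias and Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*
- Anandkumar and Valluvan (2013). Learning loopy graphical models with latent variables. *Ann. Statist.*
- Basu, Pollack and Roy (1996). On the combinatorial and algebraic complexity of quantifier elimination. *JACM*.
- Bochnak, Coste and Roy (1998). *Real Algebraic Geometry*. Springer.
- Bogdanov, Mossel and Vadhan (2008). The complexity of distinguishing Markov random fields. *RANDOM*.
- Bresler (2015). Efficiently learning Ising models on arbitrary graphs. *STOC*.
- Bresler, Mossel and Sly (2008). Reconstruction of Markov random fields from samples. *RANDOM*.
- Brook (1964). On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems. *Biometrika*.
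- Carbery and Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*
- Casanellas, Garrote-López and Zwiernik (2021). Robust estimation of tree structured models. Preprint.
- Chaganty and Liang (2014). Estimating latent-variable graphical models using moments and likelihoods. *ICML*.
- Chang (1996). Full reconstruction of Markov models on evolutionary trees. *Math. Biosci.*
- Goel, Kane and Klivans (2019). Learning Ising models with independent failures. *COLT*.
- Hamilton, Koehler and Moitra (2017). Information theoretic properties of Markov random fields, and their algorithmic applications. *NeurIPS*.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Katiyar, Basu, Shah and Caramanis (2022). Recoverability landscape of tree structured Markov random fields under symmetric noise. *AISTATS*.
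- Katiyar, Shah and Caramanis (2020). Robust estimation of tree structured Ising models. Preprint.
- Klivans and Meka (2017). Learning graphical models using multiplicative weights. *FOCS*.
- Kuroki and Pearl (2014). Measurement bias and effect restoration in causal inference. *Biometrika*.
- Miao, Geng and Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*.
- Miao and Tchetgen Tchetgen (2016). On varieties of doubly robust estimators under missingness not at random with a shadow variable. *Biometrika*.
- Mossel and Roch (2006). Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*
- Sullivant, Talaska and Draisma (2010). Trek separation for Gaussian graphical models. *Ann. Statist.*
- Tovey (1984). A simplified NP-complete satisfiability problem. *Discrete Appl. Math.*
- Weitz (2006). Counting independent sets up to the tree threshold. *STOC*.
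- Zahin, Anguluri, Sankar, Kosut and Dasarathy (2022). Robust model selection of Gaussian graphical models. arXiv:2211.05690.

## Appendix A. Related Work

**Latent graphical models.** Chang (1996) and Mossel and Roch (2006) recover channels on trees by diagonalizing slices of a three-way marginal. Equation (2) is a form of this idea in which eigenvalues have multiplicities. Chaganty and Liang (2014) allow cycles when the graph is known and each hidden variable has three conditionally independent views. For noisy Gaussian models, Zahin et al. (2022) recover general graphs up to an equivalence that disregards edges inside biconnected components. The hardness results of Bogdanov et al. (2008) use entirely unobserved sites.

**Proxies and generic ranks.** Shadow variables and bridge equations come from missing-data and causal inference (Kuroki and Pearl, 2014; Miao and Tchetgen Tchetgen, 2016; Miao et al., 2018). We prove generic statements by evaluating a minor at one convenient parameter, as Allman et al. (2009) do. Sullivant et al. (2010) relate generic ranks to vertex cuts in Gaussian models.

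**Other ingredients.** Our fitting step follows Abbeel et al. (2006) and Bresler et al. (2008) and uses the expansion of Brook (1964). The sampler in the reduction uses a truncated recursion in the style of Weitz (2006).

## Appendix B. Proof of Theorem 3.4

### Part A: Split tuples

Call nonzero matrices $\Omega_1,\dots,\Omega_q$ of equal size *split* if some $\Gamma$ satisfies $\Omega_z\Gamma\Omega_{z'}=\mathbf 1\{z=z'\}\Omega_z$ for all $z,z'$.

**Lemma B.1.** Nonzero matrices are split if and only if $\operatorname{rank}\sum_z\Omega_z=\sum_z\operatorname{rank}\Omega_z$. In that case they are linearly independent, and the pseudoinverse $\Gamma=(\sum_z\Omega_z)^+$ works. If $(\Omega_a)_a$ and $(\sum_aM_{za}\Omega_a)_z$ are both split and the columns of $M$ sum to one, then $M$ is a permutation matrix.

*Proof.* Take rank factorizations $\Omega_z=\mathsf U_z\mathsf V_z$. Place the $\mathsf U_z$ side by side to form $\mathsf U$, and stack the $\mathsf V_z$ to form $\mathsf V$. Splitting says that $\mathsf V\Gamma\mathsf U=I$. This is solvable exactly when $\mathsf U$ has full column rank and $\mathsf V$ has full row rank, which is the stated rank condition on $\mathsf U\mathsf V=\sum_z\Omega_z$. Then $(\mathsf U\mathsf V)^+=\mathsf V^+\mathsf U^+$ is a solution, and
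$$\operatorname{rank}\sum_zt_z\Omega_z=\sum_{z:t_z\ne0}\operatorname{rank}\Omega_z.$$
This gives linear independence. It also shows that the matrices of nonmaximal rank in the span form the union of the coordinate hyperplanes. Two split bases of one span therefore agree up to order and scale, and the column sums fix the scales. ∎

### Part B: Generic splittings

Fix $(l,A)$. Define
$$\Omega_a(x_A,x_B)=\prod_{e\cap T\ne\emptyset}\psi_e(x_e)\Big|_{x_l=a},\qquad\Omega_*=\sum_a\Omega_a.$$
Let $\nu$ be the size of a maximum matching between $A$ and $B$. We use two rank bounds.

First, $\operatorname{rank}\Omega_a\le q^\nu$. By König's theorem, some $\nu$ sites cover all edges between $A$ and $B$. Once their states are fixed, no factor contains free sites from both sides. Thus $\Omega_a$ is a sum of $q^\nu$ matrices of rank at most one.

Second, if $(l,A)$ is not pivotal, then $\operatorname{rank}\Omega_*\le q^\nu$. A minimal path from $A$ to $B$ is an edge or a two-edge path through $l$. A family of $\nu+1$ disjoint such paths would make the pair pivotal. By Menger's theorem, some $\nu$ sites meet all these paths. Fix their states. If $l$ is still free, its free neighbors all lie on one side, and we group it with that side. Each term again has rank at most one.

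To prove that a polynomial in the table entries is nonzero, we evaluate it at a product of pairwise tables. Any such product on edges meeting $T$ is attainable, since each of these edges lies in a factor meeting $T$. These evaluations need not be positive. Unspecified entries are set to one.

Suppose now that $\Omega'_z=\sum_aM_{za}\Omega_a$ is split and that the columns of $M$ sum to one.

*Pivotal pairs.* Put identity tables on the matching edges and on the two edges from $l$ to its unmatched neighbors. Then $\Omega_*$ has a nonzero minor of order $q^{\nu+1}$. Let $F_{l,A}$ be this minor. Whenever it is nonzero, the first rank bound shows that $(\Omega_a)$ is split. By Lemma B.1, $M$ is a permutation matrix.

*Nonpivotal pairs.* Choose a maximum matching, one that misses a neighbor of $l$ if possible. Let $\tilde\Omega_a$ be the $q^\nu\times q^\nu$ submatrix in which all unmatched sites have state 1. Identity tables on the matching show that $\det\tilde\Omega_1$ and $\det\sum_a\tilde\Omega_a$ are nonzero polynomials. Include both as factors of $F_{l,A}$, and suppose they do not vanish.

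The split tuple then has total rank $\operatorname{rank}\Omega_*=q^\nu$, and $M$ is invertible. Hence $\Omega_a=\mathsf U\Sigma_a\mathsf V$, where each $\Sigma_a$ is diagonal of order $q^\nu$ and constant on each of $q$ common blocks. Restricting to $\tilde\Omega_a$ makes the two outer matrices square and invertible. Put $E_a=\tilde\Omega_a\operatorname{adj}(\tilde\Omega_1)$. It follows that:

- (i) The horizontal and vertical concatenations of $\Omega_1,\Omega_2$ have rank at most $q^\nu$.
- (ii) The matrices $I,E_2,\dots,E_2^q$ are linearly dependent.
- (iii) If $q\ge3$, then $E_2E_3=E_3E_2$.

Each statement asserts that certain polynomials in the table entries vanish. In Cases 1–3 we show that one of these polynomials is nonzero. Including it in $F_{l,A}$ rules out splitting. Matching edges carry identity tables unless stated otherwise.

*Case 1: a neighbor $v$ of $l$ is unmatched.* Put an identity table on $lv$. One concatenation in (i) has rank $2q^\nu$.

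In the remaining cases, every maximum matching covers all neighbors of $l$.

*Case 2: two neighbors $v,v'$ lie on different matching edges.* Set $\psi_{lv}(2,b)=2^b$ and $\psi_{lv'}(2,b)=3^b$. Then $E_2$ is diagonal with $q^2>q$ distinct entries, contradicting (ii).

*Case 3: the neighbors are exactly the two ends $v\in A$, $v'\in B$ of one matching edge.* Assumption 2.2 gives $q\ge3$. Put $\Psi=I+\mathbf 1\mathbf 1^\top$ on $vv'$, and set $\psi_{lv}(2,b)=\psi_{lv'}(3,b)=b$. Let $\Sigma=\operatorname{diag}(1,\dots,q)$. Then $E_2$ and $E_3$ are nonzero multiples of $\Sigma\otimes I$ and $\Psi\Sigma\Psi^{-1}\otimes I$. The matrix $\Psi\Sigma\Psi^{-1}$ is not diagonal, so (iii) fails.

*Case 4: $l$ is a leaf with neighbor $u$.* Since $u$ is matched, it is not a leaf. Let $\Omega^{(b)}$ be $\Omega_*$ with the entries having $x_u\ne b$ set to zero. Deleting $u$ lowers the matching number, so König's theorem gives $\operatorname{rank}\Omega^{(b)}\le q^{\nu-1}$. These matrices sum to $\Omega_*$, which has rank $q^\nu$, so they are split. Since $\Omega_a=\sum_b\phi(a,b)\Omega^{(b)}$, Lemma B.1 shows that $M\phi$ is a permutation matrix.

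*Case 5: $l$ is isolated.* The matrices $\Omega_a$ are proportional, so no splitting exists.

For Corollary 5.3, we also multiply $F_{l,\emptyset}$ by the nonzero polynomial
$$\Omega_1(\mathbf 1)\Omega_2(\mathbf 1^v)-\Omega_2(\mathbf 1)\Omega_1(\mathbf 1^v)\tag{4}$$
for each neighbor $v$ of $l$. Here $\mathbf 1^v$ is the all-ones configuration with state 2 at $v$. All choices depend only on the pattern of factors on the at most $s+k$ sites of $T\cup B$, so the list of polynomials is finite.

### Part C: Certificates

The Markov property gives
$$P_y[W]=K_A\Big(\sum_aK_l(y,a)\Omega_a\Big)R_W,\tag{5}$$
where
$$R_W(x_B,y_W)=\omega(x_B)P(y_W\mid x_B),\qquad\omega(x_B)=\frac{P(x_B)}{\sum_{x_A}\Omega_*(x_A,x_B)}\in[c,C].$$
The matrix $R_B=\operatorname{diag}(\omega)K_B^\top$ has full row rank and smallest singular value at least $c$.

Given a certificate, put $M=LK_l$. Take $W'=B$ in (2), and cancel $K_A$ on the left and $R_B$ on the right. Together with (1), this shows that $(\Omega'_z)$ is split, with bridge $R_W\Gamma K_A$. By Part B, the pair is pivotal or falls under Case 4, and $LK_l^*=\Pi$. Equation (3) and linear independence then give $H\Pi=K_l^*$. This proves part 1.

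For a pivotal pair, take $W=B$, $H=K_l$ and
$$L=K_l^++e_1(\mathbf 1^\top-\mathbf 1^\top K_l^+),\qquad\Gamma=R_B^+\Omega_*^+K_A^+.\tag{6}$$
The columns of $L$ sum to one, $LK_l=I$, and $\|L\|\le q\Lambda$. Equation (5) and Lemma B.1 give (2) and (3). Also $\mathbb E\,L(z,Y_l)=P(X_l=z)\ge\kappa$. This proves part 2.

### Part D: Bounded clusters

Start with $U=\{u\}$. Suppose some $S\subseteq\partial U$ has fewer than $|S|$ neighbors outside $U\cup\partial U$. Replace $U$ by $U\cup S$. This strictly decreases $|\partial U|$, and it adds to $U\cup\partial U$ fewer sites than the old boundary had. The process therefore stops with
$$|U\cup\partial U|\le1+d+(d-1)+\dots+1=s.$$

By Hall's theorem, $\partial U$ can now be matched into the sites outside $T=U\cup\partial U$. Fix $l\in\partial U$ and take $A=T\setminus\{l\}$. Every edge from $A$ to $B$ starts in $\partial U\setminus\{l\}$. Deleting the edge at $l$ from the Hall matching therefore leaves a maximum matching between $A$ and $B$. It misses the former partner of $l$ and the neighbors of $l$ in $U$. Hence $l$ is pivotal.

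If $u\notin\mathcal J$, its component in $G-\mathcal J$ lies in $U$, and the boundary of that component lies in $U\cup\partial U$. This proves part 3. ∎

## Appendix C. Proof of Theorem 5.1

Call a pair *admissible* if it is pivotal or falls under Case 4. Define the *error* of a proposed certificate as
$$\min_\Pi\max\{\|LK_l^*-\Pi\|,\|H\Pi-K_l^*\|\}$$
for an admissible pair, and as 1 otherwise. Its *residual* is the largest violation of (2) and (3) at $W'=B$ under the true law.

**Lemma C.1.** There is a constant $\beta\ge1$ with the following property for all $\eta\in(0,1/2]$. Suppose $L,H$ satisfy the algebraic constraints of Definition 3.2, and
$$|F_{l,A}|\ge\eta,\quad\|L\|\le q\Lambda,\quad\|\Gamma\|\le1/\eta,\quad\min_z\mathbb E\,L(z,Y_l)\ge\kappa/4.$$
If the error is at least $\eta$, then the residual is at least $\eta^\beta$.

*Proof.* By (5), all these quantities depend on one of finitely many local patterns and on a bounded number of real parameters. The parameters are the local tables, the channels on $T$, and $R_W,R_B,L,H,\Gamma$. Let $R_W,R_B$ range over all matrices with entries bounded by $C$ for which $R_B$ has full row rank and smallest singular value at least $c$. The proof of part 1 of Theorem 3.4 uses nothing else about them.

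For each $\eta$, the parameters that satisfy the hypotheses and have error at least $\eta$ form a compact set. The residual is continuous on this set, and it is positive by that proof. Let $r(\eta)>0$ be its minimum, capped at one and set to one if the set is empty. The function $r$ is nondecreasing and semialgebraic. Lemma F.2, applied to $t\mapsto1/r(1/t)$, gives the claim near zero. Increasing $\beta$ extends it to $(0,1/2]$. ∎

By Hoeffding's inequality and a union bound, $\eta^{-C}\log(n/\delta)$ samples estimate every cell of every marginal on at most $2k+1$ sites within $c\eta^{\beta+1}$, with probability at least $1-\delta$. On this event, empirical and true violations of (2) and (3) differ by at most $\eta^\beta/3$, uniformly over the allowed $L,H,\Gamma$. The empirical and true values in (1) differ by at most $\kappa/4$.

For a pivotal pair, $\Omega_*$ has bounded entries, rank $q^{\nu+1}$, and a minor of that order with absolute value at least $\tau$. Hence $\|\Omega_*^+\|\le C/\tau$. The certificate (6) therefore has $\|\Gamma\|\le1/\eta$, and the site is accepted.

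Conversely, every empirical certificate has residual below $\eta^\beta$. By Lemma C.1, its pair is admissible and its error is below $\eta$. Rounding adds at most $\eta$. ∎

## Appendix D. Proofs of Theorem 5.2 and Corollary 5.3

### D.1 The margin

There are at most $Cn^s$ pairs, and their polynomials come from a finite list. Lemma F.1 and the density bound give
$$\Pr\Big(\min_{l,A}|F_{l,A}|<\tau\Big)\le Cn^s\sigma^{-C}\tau^{c}.$$
This is at most $\delta/2$ for the stated $\tau$, with its exponent chosen large enough. Assume that the margin is $\tau$ and that the event of Appendix C, with $\delta/2$ in place of $\delta$, holds.

### D.2 The partially decoded field

For distinct accepted sites, the table in line 2 is within $C\eta$ of the joint law of $X_{\pi(l)}$ and $X_{\pi(l')}$, up to relabeling. That law has a zero entry if $\pi(l)=\pi(l')$. Otherwise all its entries are at least $\kappa^2$. Thus $\pi$ is injective on $\mathcal I$. The set $\mathcal J=\pi(\mathcal I)$ contains every pivotal site and no leaf. Relabel states so that $\Pi_l=I$ for $l\in\mathcal I$.

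For $v\in\mathcal I$, put $\Xi_v=X_{\pi(v)}$. For $v\notin\mathcal I$, let $\Xi_v$ be $Y_v$, independently replaced by a uniform symbol with probability $\rho$. Given $\Xi$, the observations on $\mathcal I$ are independent with channels $K_v^*$. Passing $\Xi$ through these channels, and through identity channels elsewhere, therefore reproduces the law of $Y$ within $n\rho=\varepsilon/4$.

To obtain the law of $\Xi$, sum out the hidden variables in each component $U$ of $G-\mathcal J$. Each sum gives one factor on $X_{\partial U}$ and $\Xi_{U\setminus\mathcal I}$, which together comprise at most $s$ variables. Each $v\in\mathcal J\setminus\mathcal I$ adds a factor joining $\Xi_v$ to $X_v$. Hence $\Xi$ is a positive Markov random field of degree at most $d(s-1)+1\le k$.

### D.3 Fitting

Every cell of a marginal of $\Xi$ on $j\le2k+1$ sites has probability at least $(\kappa\rho/m)^j$. By Theorem 5.1, $\hat p$ estimates it within $C\eta$. The choice of $\eta$ thus makes every $g_{v,S}$ with $|S|\le2k$ accurate within $\zeta$.

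The neighborhood of $v$ in the graph of $\Xi$ passes the test in line 4. If any set $S$ passes, taking $W$ to be that neighborhood gives
$$|g_{v,S}(\xi)-\log P(\xi_v\mid\xi_{-v})|\le3\zeta.$$
Every non-neighbor is therefore fixed to state 1, and $g_v$ has error at most $(3+6k)\zeta$. Two sites share an output factor only if they are within distance two in the graph of $\Xi$. The output degree is at most $k^2$.

Changing one coordinate at a time gives
$$\frac{P(\xi)}{P(\mathbf 1)}=\prod_v\frac{P(\xi_v\mid\xi_{<v},\mathbf 1_{>v})}{P(1\mid\xi_{<v},\mathbf 1_{>v})}.$$
The product of the output tables matches this within $2n(3+6k)\zeta\le\varepsilon/16$ on the logarithmic scale. The normalized laws are consequently within total variation distance $\varepsilon/4$. Replacing $K_v^*$ by $\hat H_v$ adds at most $nm\eta\le\varepsilon/4$. Each $\hat H_v$ has full column rank because $\hat L_v\hat H_v$ is within $C\eta$ of $I$.

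All enumerations are over sets of constant size, and $1/\eta$ is polynomial in $n/(\sigma\varepsilon\delta)$. This proves Theorem 5.2. ∎

### D.4 Full recovery

Suppose the process in Part D of Appendix B takes a step from $U=\{u\}$. The new set has $|\partial U|<d$ and $|U\cup\partial U|\le2d<n$, contradicting $d$-connectivity. Hence all neighbors of every site are pivotal. It follows that $\mathcal I=V$ and $\Xi=X$.

The bounds on channels and conditional laws were proved above. By (4), each neighbor of $v$ changes some value of $\log P(x_v\mid x_{-v})$ by at least $c\tau$. This exceeds $2(3+6k)\zeta$ when $c_1$ is small. So $g_v$ depends on every neighbor of $v$, and by D.3 it depends on no other site besides $v$. ∎

## Appendix E. Proof of Theorem 5.4

We reduce from 3-SAT with at most four occurrences of each variable, which is NP-complete (Tovey, 1984). From a formula $\Phi$ we build a signed field whose noisy image is a probability distribution. A hypothesis must leave some sites noisy in order to be nonnegative. It cannot leave a long path noisy and still have degree $D$.

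### E.1 The factors

Give each literal occurrence a *cloud* of $n_0$ sites, where $n_0$ is a large even multiple of $|\Phi|$ and the multiplier depends on $D$. For each clause, take 100 independent uniform partitions of its three clouds into triples with one site per cloud. For each pair of contradictory occurrences, take 100 independent uniform perfect matchings between their clouds. The factors are these triples and edges.

Fix a clause or a contradictory pair, and a subset of size $n_0/2$ in each of its clouds. Let $Z$ count its factors that lie inside these subsets. The comparison of sampling with and without replacement (Hoeffding, 1963), applied twice for triples, gives
$$\mathbb Ee^{-Z}\le\exp\{-100(1-e^{-1})n_0/8\}\le e^{-7n_0}.$$
Thus $\Pr(Z\le3n_0)\le e^{-4n_0}$, which permits a union bound over all $O(|\Phi|8^{n_0})$ choices.

The site–factor incidence graph is a random $n_0$-lift of a bounded-degree graph. A closed walk of length $j$ in the base graph lifts to at most $(n_0/(n_0-j))^j$ cycles in expectation. So the expected number of cycles of length at most $4D+10$ is $O_D(|\Phi|)$. Delete a factor from each. With probability at least $0.9$, every count $Z$ still exceeds $2n_0$. In that case:

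- **(G1)** For each clause, any subsets containing at least half of each of its clouds contain a triple.
- **(G2)** For each contradictory pair, any such subsets contain a cycle of edges. By the girth bound, they contain a path on $D+2$ sites.

Finally, make each cloud site the root of a new complete 4-ary tree of edges, of depth $D+2$. We call these trees *padding*. Every site now lies in at most $\Delta=404$ factors.

### E.2 The signed field

For a small absolute constant $p>0$, define on $\{0,1\}^V$
$$\mu(x)\propto p^{\sum_vx_v}\prod_{\text{edges }uv}2^{x_ux_v}\prod_{\text{triples }uvw}(-1)^{x_ux_vx_w}.$$
Let $K$ flip a bit with probability $1/4$, and put $P^*=K^{\otimes V}\mu$.

**Lemma E.1.** The measure $\mu$ is well defined, and:

1. Every marginal satisfies $(p/4)^{|S|}\le|\mu(x_S)|\le2^{|S|}$. On each triple, $\mu(1,1,1)<0$.
2. The measure $P^*$ is a probability distribution. It can be sampled within total variation distance $\gamma$ in time $\operatorname{poly}(n/\gamma)$.
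3. Under $P^*$, the two ends of each edge have covariance at least $p^2/8$.

*Proof.* Replace $p$ at site $v$ by any $\lambda_v\in[p/3,3p]$. For a partial assignment $\alpha$, let $Z(\alpha)$ be the total weight of its extensions, and let $\alpha^0$ be its extension by zeros. Put $R_v^\alpha=Z(\alpha,x_v{=}1)/Z(\alpha,x_v{=}0)$. Let $h_v$ be the product of the factors containing $v$, evaluated at $x_v=1$, so that $1\le|h_v|\le2^\Delta$. These factors all equal one at $x_v=0$. Hence
$$R_v^\alpha=\lambda_v\sum_{x}h_v(\alpha,x)\frac{Z(\alpha,x_v{=}0,x)}{Z(\alpha,x_v{=}0)},\tag{7}$$
where $x$ ranges over assignments to the free neighbors of $v$. By the chain rule, each quotient is a product of terms $1/(1+R')$ or $R'/(1+R')$, where the ratios $R'$ have fewer free sites.

For small $p$, induction on the number of free sites gives
$$R_v^\alpha=\lambda_v\big(h_v(\alpha^0)+O(p)\big),\qquad|R_v^\alpha|\le2^{\Delta+2}p.$$
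Since $Z(\alpha)=Z(\alpha,x_v{=}0)(1+R_v^\alpha)$, the same induction shows that $Z(\alpha)$ is nonzero and has the sign of the weight of $\alpha^0$. This proves part 1.

Observing $Y_v=y$ multiplies the activity at $v$ by $K(y,1)/K(y,0)\in\{1/3,3\}$. Hence $P^*$ is positive, and its sequential conditional probabilities are determined by the ratios above. Recursion (7) has bounded branching and is $O(p)$-Lipschitz in the supremum norm. Truncating it at depth $O(\log(n/\gamma))$ therefore gives the sampler.

On an edge $uv$, pinning only $x_u$ gives $R_v=2^{x_u}p+O(p^2)$. The covariance under $\mu$ is thus $p^2(1+O(p))$. The two channels multiply it by $1/4$. ∎

### E.3 Satisfiable formulas give valid models

Suppose $\Phi$ is satisfiable. Choose one true occurrence in each clause, and let $\mathcal D$ be the union of the chosen clouds. No factor contains two sites of $\mathcal D$, and every triple contains one.

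Apply $K$ only at the sites of $\mathcal D$. At each such site $v$, the activity and the incident factors merge into the table
$$K(y_v,0)+pK(y_v,1)h_v(x)\in[1/8,1].$$
All negative entries have disappeared. So $P^*$ is the observed law of a binary HMRF with identity channels on $\mathcal D$ and channel $K$ elsewhere. Its degree is at most $d=(2\Delta)^2$, it satisfies Assumption 2.1 with $\Lambda=1/p$, and it has no vertex of degree two.

### E.4 Accurate hypotheses give satisfying assignments

Consider a hypothesis of degree $D$ with error at most $\varepsilon$, hidden law $\mu'$ and channels $K'_v$. Since $m=2$, each site has at most two hidden states. With two states, $\operatorname{Cov}(Y_u,Y_v)=\det K'_v\cdot\operatorname{Cov}(Y_u,X'_v)$, and with one state the covariance is zero. Every site lies on an edge. For small $\varepsilon$, part 3 of Lemma E.1 therefore shows that every $K'_v$ is square with determinant bounded away from zero.

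The matrices $M_v=(K'_v)^{-1}K$ thus lie in a fixed compact set of invertible matrices whose columns sum to one. For every set $S$,
$$\mu'_S=\Big(\bigotimes_{v\in S}M_v\Big)\mu_S+O_{|S|}(\varepsilon).\tag{8}$$

Call $v$ *decoded* if $M_v$ is within a small absolute constant $\eta_0$ of a permutation matrix. Since $\mu'\ge0$, equation (8) and part 1 of Lemma E.1 show that no triple is entirely decoded.

**Lemma E.2.** If $\varepsilon$ is small enough in terms of $D$, no path of edges consists of $D+2$ undecoded cloud sites.

*Proof.* Suppose such a path starts at $u$. Let $S$ be the neighborhood of $u$ in the hypothesis, and let $w$ be the first later site of the path that is outside $S$. From now on, "the path" means its segment from $u$ to $w$. Put $T=S\cup\{u,w\}$, and let $B=\partial T$ in the signed field.

Under $\mu'$, the variable $X'_u$ is independent of $(X'_w,X'_B)$ given $X'_S$. Apply the inverses of $M_u$, $M_w$ and $M_v$, $v\in B$, in (8). For every $z_S$ and $x_B$, the $2\times2$ matrix
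$$\Theta(x_u,x_w)=\sum_{x_S}\prod_{v\in S}M_v(z_v,x_v)\,\frac{\mu(x_T,x_B)}{\mu(0_T,x_B)}$$
then has determinant $O_D(\varepsilon)$. Here we used the lower bound on the denominator from Lemma E.1.

The quotient is the product of the activities in $T$ and the factors meeting $T$. It therefore has only finitely many possible forms. By compactness, it suffices to find $(z_S,x_B)$ with $\det\Theta\ne0$ whenever all $M_v$ are invertible with unit column sums and none in the interior of the path is a permutation matrix.

Let $T_0$ be the component of $u$ in the subgraph of the signed field induced by $T$. The factors meeting $T_0$, together with their sites, form a connected incidence graph of radius at most $2D+4$. By the girth bound it is a tree, and its sites in $B$ are leaves. Orient it toward the path and compute the sum by passing messages in $\mathbb R^2$:

- A site $v\in B$ sends the coordinate vector indexed by $x_v$.
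- A site $v\in S$ off the path sends the entrywise product of $M_v(z_v,\cdot)$, $(1,p)$ and its incoming messages.
- A factor sends its table contracted with its incoming messages.

We claim that, as the choices in its subtree vary, every site off the path can send either nonzero multiples of both coordinate vectors, or five pairwise nonproportional vectors.

Suppose the claim holds for the children of a factor. Call a message *full* if it has no zero entry.

An edge can send two full messages with different absolute ratios of entries. Indeed, its table is invertible and maps the coordinate vectors to $(1,1)$ and $(1,2)$. It maps any five directions to five directions, of which at least three are full, and these have at least two absolute ratios.

A triple can send a full message. Its two output entries are bilinear forms with no zero coefficients. Temporarily set the second input to $(1,0)$, and choose the first input so that both forms are nonzero. A coordinate vector works, and at most two directions fail. Then choose the second input. Again $(1,0)$ works, and at most two directions fail.

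The claim is immediate for sites in $B$. A site $v\in S\cap T_0$ off the path is within distance $D+1$ of a cloud, so it has four child edges in the padding. Switch these edges one at a time from the smaller absolute ratio to the larger, and keep all other incoming messages full. This gives five nonproportional full products. If $M_v$ has a full row, that row preserves these five directions. Otherwise the rows of $M_v$ are multiples of the two coordinate vectors. The claim follows by induction.

Now make every message entering the path full. Each $M_v$ in the interior of the path has a full row, because an invertible matrix with unit column sums and no full row is a permutation matrix. Choose these rows. The contribution of $T_0$ to $\Theta$ is then a product of invertible diagonal matrices and invertible edge tables.

Fix the rest of $x_B$ arbitrarily. Every other component of $T$ has a nonzero weight tensor, and the $M_v$ are invertible. Some choice of rows therefore makes its scalar contribution nonzero. Hence $\det\Theta\ne0$. ∎

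By (G1), every clause has a cloud in which more than half of the sites are undecoded. By (G2) and Lemma E.2, no two contradictory occurrences both have this property. Setting the corresponding literals to true therefore satisfies $\Phi$.

The reduction builds the factors, simulates the learner's samples by Lemma E.1 with total error at most $0.01$, and runs the learner for its polynomial time bound. It computes the matrices $M_v$ from the output and checks the resulting assignment. It never accepts an unsatisfiable formula, and it accepts a satisfiable one with probability at least $1/2$. Hence $\mathsf{NP}=\mathsf{RP}$. ∎

## Appendix F. Auxiliary lemmas

**Lemma F.1 (Carbery and Wright, 2001).** For a nonzero real polynomial $F$ of degree at most $j\ge1$ and a bounded box, there is a constant $C_F$ such that, for all $t>0$, the set $\{|F|\le t\}$ has volume at most $C_Ft^{1/j}$ in the box.

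**Lemma F.2 (Bochnak et al., 1998, Chapter 2).** Sets defined by first-order formulas over the reals are semialgebraic. If $f:(a,\infty)\to\mathbb R$ is semialgebraic, then there is an integer $j$ with $|f(t)|\le t^j$ for all sufficiently large $t$.

**Lemma F.3 (Basu et al., 1996).** For a fixed number of variables and a fixed degree, the feasibility of a system of polynomial equations and inequalities with rational coefficients can be decided in time polynomial in its bit length. If the feasible set is nonempty and lies in a given box, bisection finds a rational point within $\eta$ of it, with an additional factor polynomial in the bit length and $\log(1/\eta)$.
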